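# Dynamic Choice Over Menus Without Guessing and Verifying

Claude

*Autonomous unpublished manuscript*

A note on Francetich (2014)

**Abstract**

A decision maker may rent one, both, or neither of two tools, each at flow cost $c$. Exactly one of them produces unit rewards, at a known Poisson rate $\lambda$, but she does not know which. Francetich (2014) shows that, if $\lambda>2c$, she should rent the more promising tool alone when she is confident enough, and both tools otherwise. I give a short direct proof of this theorem under the same assumption. The more promising tool can be rented throughout, and one integration by parts shows that the other should be left idle first and rented afterwards. This calculation produces both the cutoff and the value function. The Bellman equation then follows from optimality.

**Keywords:** Exponential bandits, correlated arms, cutoff strategies, direct methods

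**JEL Classification Numbers:** C61, D83, D90

## 1 Introduction

Picture a fisher on an unfamiliar lake. The fish feed either at the surface or at the bottom, and she can rent a net for each depth. Her first catch will tell her which net to keep. Until then, she may pay for both, knowing that one is useless, or bet on one and risk a long wait. A laboratory that can fund either or both of two rival hypotheses faces the same choice.

Francetich (2014) solves this problem when rentals are cheap, in the sense that the reward rate $\lambda$ exceeds twice the rental rate $c$. His proof conjectures a cutoff strategy and solves the Bellman equation on three regions of beliefs. Value matching and smooth pasting then fix two constants and two cutoffs. Finally, a monotonicity lemma and six inequalities confirm the candidate, and optimality is inferred from the Bellman equation.

This note proves the same theorem by bounding the payoff of an arbitrary strategy. It is never useful to leave the more promising tool idle, so only the idle time of the other tool matters. The return on an extra instant of idle time depends only on how much has already been taken, and it is decreasing. Because of discounting, all the profitable idle time should be taken at the start. That is the cutoff strategy. The argument solves no differential equation for the value function, imposes no boundary conditions, and needs no verification theorem.

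The result itself is not new. As Francetich (2018) points out, the problem is the planner's problem of Klein and Rady (2011). Both papers treat it through the Bellman equation, and both also cover higher costs, which I do not. Integrating by parts when a payoff is linear in the control is a classical device, which underlies the most rapid approach paths of Spence and Starrett (1975). Bonatti and Hörner (2011) integrate by parts in an exponential bandit model, and Wu (2026) uses cumulative effort and interchange arguments in a different correlated bandit. My contribution is to reduce the present two-control problem to a single control and to bound the resulting integral. The passage from optimality to the Bellman equation is standard (Fleming and Soner, 2006, Chapter I), and I give it in full.

Section 2 sets up the model, and Section 3 records the loss of a strategy and the Bellman equation. Section 4 states the theorem and Section 5 comments on its scope. The appendix contains the complete proof.

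## 2 Framework

There are two tools, $x_0$ and $x_1$, exactly one of which is *good*. While rented, the good tool yields unit rewards at Poisson rate $\lambda$ (written $\lambda^0$ in Francetich, 2014). The other tool yields nothing. Each tool costs $c>0$ per unit of time, and $\lambda>2c$. The decision maker (DM) discounts at rate $\delta>0$, and payoffs are multiplied by $\delta$ to express them as averages. Her prior that $x_0$ is good is $\pi\in[0,1]$.

At each instant she gives shares $\alpha_1,\alpha_2,\alpha_3$ of her time to the menus $\{x_0\}$, $\{x_1\}$, $\{x_0,x_1\}$, and the remainder to the empty menu. Payoffs and information depend only on the *idle shares* of $x_0$ and $x_1$,
$$i:=1-\alpha_1-\alpha_3,\qquad j:=1-\alpha_2-\alpha_3 .$$
Every pair $(i,j)\in[0,1]^2$ is feasible.

An informed DM would earn $\lambda-c$. The *loss* of a strategy is the amount by which its expected payoff falls short of this. Leaving the good tool idle loses $\lambda-c$ per unit of time, and renting the bad one loses $c$.

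The first reward identifies the good tool, and renting that tool alone from then on incurs no further loss. We may therefore take a *strategy* to be a measurable path $(i_t,j_t)_{t\ge0}$, followed until the first reward. Randomizing over such paths only averages their losses.

## 3 Bayesian Updating and the Bellman Equation

Let $p_t$ be the probability that $x_0$ is good and no reward has arrived by time $t$. Define $q_t$ in the same way for $x_1$. Then
$$\dot p=-\lambda(1-i)p,\qquad \dot q=-\lambda(1-j)q,\qquad (p_0,q_0)=(\pi,1-\pi).\tag{1}$$
Absent a reward, the posterior is $\pi_t=p_t/(p_t+q_t)$, so $\dot\pi_t=\lambda(i_t-j_t)\pi_t(1-\pi_t)$. The loss is
$$L=\int_0^\infty\delta e^{-\delta t}\ell_t\,dt,\qquad 
\ell:=p\,[(\lambda-c)i+c(1-j)]+q\,[(\lambda-c)j+c(1-i)].\tag{2}$$

The Bellman equation for a differentiable function $w$ on $[0,1]$ is
$$w(\pi)=\max_{i,j\in[0,1]}\big\{(1-i)R_0(\pi)+(1-j)R_1(\pi)\big\},\tag{3}$$
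where
$$\begin{aligned}
R_0(\pi)&:=\lambda\pi-c+\frac{\lambda\pi}{\delta}\big[\lambda-c-w(\pi)-(1-\pi)w'(\pi)\big],\\
R_1(\pi)&:=\lambda(1-\pi)-c+\frac{\lambda(1-\pi)}{\delta}\big[\lambda-c-w(\pi)+\pi w'(\pi)\big].
\end{aligned}$$
The right side of (3) is $\max\{0,R_0,R_1,R_0+R_1\}$, with one entry for each menu. The last three entries are those in the appendix of Francetich (2014). The first belongs to the empty menu.

## 4 Optimal Strategy

Renting both tools until the first reward loses
$$k:=\frac{\delta c}{\lambda+\delta}.$$
Relative to this benchmark, leaving $x_0$ idle for an instant saves $c$ if it is bad. If it is good, doing so costs $\lambda-k$ in forgone income and delayed discovery. The two effects balance at the belief
$$\underline\pi:=\frac{c}{\lambda+c-k}=\frac{\lambda+\delta}{\lambda+\delta+c}\,\frac c\lambda .$$
Since $k<c<\lambda-c$, we have $0<\underline\pi<1/2$. Put $\overline\pi:=1-\underline\pi$.

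The *cutoff strategy* rents $x_1$ alone at beliefs below $\underline\pi$, rents $x_0$ alone at beliefs above $\overline\pi$, and rents both on $[\underline\pi,\overline\pi]$. Absent a reward, it moves the belief to this interval and leaves it there. The beliefs $0$ and $1$ never move.

For $\pi<1$, write
$$s=s(\pi):=\frac{\pi}{1-\pi}\cdot\frac{1-\underline\pi}{\underline\pi}=\frac{(\lambda-k)\pi}{c(1-\pi)},$$
and define
$$w^0(\pi):=\begin{cases}
\lambda(1-\pi)-c+\dfrac{\lambda c}{\lambda+\delta}(1-\pi)\,s^{1+\delta/\lambda}, & \pi\in[0,\underline\pi);\\[2mm]
\lambda-c-k, & \pi\in[\underline\pi,\overline\pi];\\[1mm]
w^0(1-\pi), & \pi\in(\overline\pi,1].
\end{cases}$$
This is the function $w^0$ of Francetich (2014). In his notation $\rho(\pi)=(1-\pi)/\pi$, we have $s=\rho(\underline\pi)/\rho(\pi)$ and $(1-\pi)s=\pi\rho(\underline\pi)$.

In the proof, $w^0$ appears as the benchmark payoff plus the return on all profitable idle time. For $\pi\le1/2$, these returns are given by
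$$m(\tau):=c(1-\pi)-(\lambda-k)\pi e^{\lambda\tau},\qquad 
G(\pi):=\delta\int_0^\infty e^{-(\lambda+\delta)\tau}\,m(\tau)^+\,d\tau ,$$
where $\tau$ is the idle time already taken and $z^+:=\max\{z,0\}$.

**Theorem 1** (Francetich, 2014)**.** *Let $\lambda>2c>0$ and $\delta>0$. From every prior $\pi\in[0,1]$, the cutoff strategy is optimal and its payoff is $w^0(\pi)$. The function $w^0$ is continuously differentiable and solves the Bellman equation (3) on $[0,1]$.*

## 5 Conclusion

When rentals are cheap, the choice among menus reduces to deciding how long to wait before adding the less promising tool. The cutoff is the belief at which the return to waiting reaches zero, and smooth pasting comes out as a consequence.

The reduction to one control, Step 1 below, uses both the symmetry of the tools and the assumption $\lambda>2c$. Unequal tools, or the higher costs studied by Klein and Rady (2011), would require a further argument at that step.

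## References

Bonatti, A. and Hörner, J. (2011). Collaborating. *American Economic Review* 101:632–663.

Fleming, W. and Soner, H. M. (2006). *Controlled Markov Processes and Viscosity Solutions*, 2nd edition. Springer.

Francetich, A. (2014). Dynamic choice over menus. Working paper, Bocconi University, April 9.

Francetich, A. (2018). Efficient multi-agent experimentation and multi-choice bandits. *Economics Bulletin* 38(4).

Klein, N. and Rady, S. (2011). Negatively correlated bandits. *Review of Economic Studies* 78:693–732.

Spence, M. and Starrett, D. (1975). Most rapid approach paths in accumulation problems. *International Economic Review* 16:388–403.

Wu, N. (2026). Solving problems of unknown difficulty. arXiv:2604.00156.

## A Proofs

Throughout, $r:=\lambda+\delta$. The first result only evaluates an integral.

**Lemma A1.** *On $[0,1/2]$, $w^0=\lambda-c-k+G$. Moreover, $w^0$ is continuously differentiable on $[0,1]$.*

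*Proof.* We have $m(\tau)=c(1-\pi)(1-se^{\lambda\tau})$. If $\pi\ge\underline\pi$, then $s\ge1$ and $G=0$. Otherwise, integrating up to the point where $e^{-\lambda\tau}=s$ (to infinity if $s=0$) gives
$$G=(1-\pi)\big[k-cs+(c-k)s^{r/\lambda}\big].$$
Substituting $(1-\pi)cs=(\lambda-k)\pi$ and $c-k=\lambda c/r$ yields the formula for $w^0$. The bracket and its derivative in $s$ both vanish at $s=1$, so $w^0$ is continuously differentiable at $\underline\pi$, and hence, by symmetry, on $[0,1]$. $\square$

**Proof of Theorem 1.** By symmetry, we take $\pi\le1/2$ in Steps 1–3.

*Step 1: It suffices to consider $j\equiv0$.* Given any strategy, exchange $(p_t,i_t)$ with $(q_t,j_t)$ whenever $p_t>q_t$. This leaves $\ell_t$ unchanged. The new pair $(\min\{p,q\},\max\{p,q\})$ is Lipschitz and solves (1) for the new idle shares, since $\dot p=\dot q$ almost everywhere on $\{p=q\}$. So we may assume $p\le q$. Now write
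$$\ell=p\,[c+(\lambda-c)i]+cq(1-i)+j\,[(\lambda-c)q-cp].$$
The last term is nonnegative because $\lambda>2c$. Replacing $j$ by $0$ removes this term, weakly lowers $q$, and leaves $p$ unchanged. It therefore cannot increase the loss.

*Step 2: Integration by parts.* Let $j\equiv0$, and let $I_t:=\int_0^t i_v\,dv\le t$ be the accumulated idle time of $x_0$. Then $p_t=\pi e^{\lambda(I_t-t)}$ and $q_t=(1-\pi)e^{-\lambda t}$, so
$$L=\delta\int_0^\infty e^{-rt}\Big\{\pi e^{\lambda I_t}\,[c+(\lambda-c)i_t]+c(1-\pi)(1-i_t)\Big\}dt .$$
Integrating by parts, and using $k\lambda=\delta(c-k)$,
$$\delta c\int_0^\infty e^{-rt}e^{\lambda I_t}\,dt=k+\delta(c-k)\int_0^\infty e^{-rt}e^{\lambda I_t}\,i_t\,dt .$$
Together with $\delta c\int_0^\infty e^{-rt}dt=k$, this gives
$$L=k-\delta\int_0^\infty e^{-rt}\,m(I_t)\,i_t\,dt .$$

*Step 3: Idle time should come first.* Since $I_t\le t$, the substitution $\tau=I_t$ gives
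$$k-L\;\le\;\delta\int_0^\infty e^{-rI_t}\,m(I_t)^+\,i_t\,dt\;=\;\delta\int_0^{I_\infty}e^{-r\tau}m(\tau)^+\,d\tau\;\le\;G(\pi).$$
As $m$ is nonincreasing, equality holds throughout if $i_t=1$ while $m(t)>0$ and $i_t=0$ afterwards. This is the cutoff strategy: while $x_1$ alone is rented, $m(t)=e^{\lambda t}[cq_t-(\lambda-k)p_t]$, which is positive exactly when $\pi_t<\underline\pi$. Hence the cutoff strategy is optimal, and by Lemma A1 its payoff is $\lambda-c-k+G(\pi)=w^0(\pi)$.

*Step 4: The Bellman equation.* We now know that $u:=\lambda-c-w^0$ is the minimal loss, and that it is continuously differentiable. Fix $\pi\in[0,1]$. Holding $(i,j)$ constant until time $h$ and then following the cutoff strategy loses
$$\Lambda(h)=\int_0^h\delta e^{-\delta t}\ell_t\,dt+e^{-\delta h}(p_h+q_h)\,u(\pi_h)\;\ge\;u(\pi)=\Lambda(0).$$
By (2), $\ell_0=\lambda-c-(1-i)(\lambda\pi-c)-(1-j)(\lambda(1-\pi)-c)$. Differentiating with (1), and evaluating $R_0$ and $R_1$ at $w=w^0$, we get
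$$\begin{aligned}
0\le\Lambda'(0)&=\delta\ell_0-\big[\delta+\lambda(1-i)\pi+\lambda(1-j)(1-\pi)\big]u(\pi)+\lambda(i-j)\pi(1-\pi)u'(\pi)\\
&=\delta\big[w^0(\pi)-(1-i)R_0(\pi)-(1-j)R_1(\pi)\big].
\end{aligned}$$
Absent a reward, the cutoff strategy keeps its initial menu for a positive length of time. For that menu, $\Lambda$ is constant near $0$, so equality holds. This is (3). $\square$
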